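# Scale Your Channels Together: The Limits of Bounded Time Series Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for time series Transformers require bounded inputs, while a useful representation must keep different series apart. We determine how well any preprocessing can do both. For $k$ channels of length $\ell$, we consider arbitrary 1-Lipschitz maps from standardized series into $[0,1]^{k\ell+r}$. The *resolution* of such a map is the worst-case fraction of a distance that it preserves. After global standardization, the optimal resolution is $\Theta(\min\{1,\sqrt{(r+1)/(k\ell)}\})$, which removes a logarithm that Kashin representations cannot avoid. After instance-based standardization, it is $\min\{1,\sqrt{(k+r)/\ell}\}$ up to logarithmic factors, and up to constants when $k+r\le\ell^{0.99}$. In particular, once $k\ge\ell$, all series fit into the unit cube with no extra entries and polylogarithmic distortion. This requires both mixing the channels and decoding nonlinearly: without extra entries, every channel-wise method and every linear decoder loses a factor of order $\sqrt\ell$.

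## 1 Introduction

Transformers are widely used for time series, and their inputs are almost always rescaled first. Ennadir et al. [1] recently analyzed this step. They bound the probability $\gamma$ that a small perturbation noticeably changes the representation. Their bounds cover Standard and Min-Max scaling, with statistics computed per channel (*instance-based*) or across channels (*global*). They conclude that preprocessing offers no free lunch, and leave the design of better methods open.

The backbone constant in these bounds comes from [2], where it is stated for inputs in $[0,B]$. It is used in [1] with $B=1$. Standard scaling does not meet this condition, since a spike can have height about $\sqrt\ell$. Min-Max scaling meets it, but shrinks the distance between two standardized spikes by a factor of about $\sqrt\ell$. Further shrinking would make $\gamma$ as small as we like while hiding the differences between series. The room for improvement is therefore set by how much of the geometry of standardized series can be kept inside the unit cube.

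We answer this question over all preprocessing maps. Our contributions are the following:

- We prove topological limits on resolution, for instance-based and for global standardization.
- We construct maps that reach these limits, up to constants in the global case and at most logarithms in the instance-based case. The main construction stores the spikes of some channels inside other channels that already carry data.
- We show that channel-wise methods and linear decoders fall short of the instance-based limit by a polynomial factor. This covers the general preprocessing formulation of [1] and all Kashin representations.

## 2 Related Work

Instance normalization is a standard part of forecasting models [3]. Its role has been re-examined in [4, 5], and recent foundation models add a tail-compressing transformation [6]. Bounded inputs matter for theory because self-attention is not globally Lipschitz [7], whereas on bounded tokens it admits bounds independent of the sequence length [8]. These works study particular transformations, while we optimize over all of them.

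The closest mathematical results concern *Kashin representations* [9, 10, 11], which encode a vector by bounded coefficients from which a linear map recovers it. With $n$ input entries and $r$ extra ones, $\log n\le r\le n$, they give resolution of order $\sqrt{r/(n\log(2n/r))}$. The Garnaev–Gluskin theorem [10] shows that no linear decoder does better. Our global construction removes the logarithm, and our instance-based construction improves on linear decoders polynomially. Nonlinear Lipschitz encoders and decoders are studied in [12], with the different aim of reducing dimension.

Several of our ingredients are classical:

- Theorem 1 adapts the Borsuk–Ulam argument for nonlinear widths [13].
- Clipping and redistributing the excess is the method of [11].
- The matrices in Lemma 2 have the joint restricted isometry property of [14], and each step of that lemma is a pair of additive coupling layers [15].
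- The folded curve in Lemma 1 is in the spirit of Shannon's analog codes [16].
- Reusing normal directions is the usual way to embed products of spheres in low codimension. Gromov [17] studies quantitative versions for curvature and for locally expanding maps.

To our knowledge, Theorem 2 and the second part of Theorem 3 are new.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Time Series Preprocessing.** A series $X$ has $k$ nonconstant channels of length $\ell\ge3$, hence $n=k\ell$ entries. Statistics are computed from $X$ itself. We write $z(X)$ for the standardized series. Standardizing each channel separately gives a point of a product of spheres,
$$\mathcal Z_{\rm inst}=\{(z_1,\dots,z_k): z_a\in\mathbb R^\ell,\ z_a\perp\mathbf 1,\ \|z_a\|^2=\ell\}.$$
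Using one mean and one standard deviation for all entries gives a point of a single sphere,
$$\mathcal Z_{\rm glob}=\{z\in\mathbb R^n: z\perp\mathbf 1,\ \|z\|^2=n\}.$$
Any preprocessing that is invariant to offsets and positive gains, per channel or globally, is a function of the corresponding $z(X)$. Min-Max scaling is one example.

**Expressivity.** Following [1], a model $f$ is *$(\epsilon,\sigma,\gamma)$-expressive* if, with probability at most $\gamma$ over the data $X$, some $\tilde X$ with $\|\tilde X-X\|\le\epsilon$ has $\|f(\tilde X)-f(X)\|>\sigma$.

## 4 Resolution of a Time Series Scaler

We first define resolution and relate it to expressivity. We then state the limits and the constructions that reach them.

### 4.1 Resolution of Bounded Scalers

**Definition 1.** Let $\mathcal Z$ be $\mathcal Z_{\rm inst}$ or $\mathcal Z_{\rm glob}$, and let $r\ge0$ be an integer. An *$r$-scaler* is a map $h:\mathcal Z\to[0,1]^{n+r}$. Its *resolution* and *sensitivity* are
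$$\rho(h)=\inf_{z\ne z'}\frac{\|h(z)-h(z')\|}{\|z-z'\|},\qquad L(h)=\sup_{z\ne z'}\frac{\|h(z)-h(z')\|}{\|z-z'\|}.$$

The condition $L(h)\le1$ says that $h$ is at least as stable as Standard scaling.

**Problem Setup.** Let $f=g\circ h\circ z$, where the backbone $g$ is $\Lambda$-Lipschitz on the unit cube. Suppose the standard deviations of the data are at least $v$. The inequality
$$\Bigl\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Bigr\|\le\frac{2\|u-u'\|}{\|u\|}\tag{1}$$
gives $\|z(\tilde X)-z(X)\|\le2\|\tilde X-X\|/v$. Hence $f$ is $(\epsilon,\sigma,\gamma)$-expressive with
$$\gamma=\frac{2\epsilon}{\sigma v}\,\Lambda\,L(h),\tag{2}$$
a bound of the same form as those in [1]. Since $L(h)\ge\rho(h)$, two questions remain: which resolutions are possible, and how close the sensitivity can be to the resolution.

### 4.2 On the Limits of Normalization

The answers are governed by
$$\rho_{\rm inst}=\min\Bigl\{1,\sqrt{\tfrac{k+r}{\ell}}\Bigr\},\qquad \rho_{\rm glob}=\min\Bigl\{1,\sqrt{\tfrac{r+1}{k\ell}}\Bigr\}.$$

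**Theorem 1.** *Let $h$ be a continuous $r$-scaler.*

- *Under **instance-based standardization**, two series at distance $2\sqrt\ell$ have outputs that differ in at most $2k+r+1$ entries. If $L(h)\le1$, then $\rho(h)\le\rho_{\rm inst}$.*
- *Under **global standardization**, some series and its negative have outputs that differ in at most $r+2$ entries. If $L(h)\le1$, then $\rho(h)\le\rho_{\rm glob}$.*

Continuity can be replaced by the distribution-free type of guarantee given in [1]. If $h$ is $(\epsilon,\sigma,\gamma)$-expressive for every distribution on $\mathcal Z$, with $\epsilon>0$ and $\gamma<1$, then such pairs exist with output distance at most $\sqrt{2k+r+1}+2\sigma$ and $\sqrt{r+2}+2\sigma$, respectively.

The instance-based limit may look too generous. It suggests that $\ell$ spare entries, about what one channel needs, can serve any number of channels at once. Our main result shows that they essentially can.

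**Theorem 2.** *For all $k\ge1$, $\ell\ge3$ and $r\ge0$, there are $r$-scalers with $L(h)\le1$ and the following resolutions.*

- *Under **instance-based standardization**,*
$$\rho(h)\ge c\,\tau^{-7/2}\rho_{\rm inst},\qquad\text{with}\quad \tau=1+\frac{\log\min\{k,\ell\}}{\log(2/\rho_{\rm inst})}.$$
- *Under **global standardization**, $\rho(h)\ge c\,\rho_{\rm glob}$.*

*At the cost of a further factor $\sqrt{\log n}$ in resolution, one can also require $L(h)\le C\tau^{5/2}\rho(h)$ in the first case and $L(h)\le C\rho(h)$ in the second.*

If $k+r\le\ell^{1-\eta}$, then $\tau\le1+2/\eta$, so the two theorems match up to a constant depending on $\eta$. If $k\ge\ell$, we obtain resolution $c/\log^{7/2}\ell$ with $r=0$, uniformly in $k$. Finally, the scalers in the last sentence of the theorem can be shrunk by any factor. Up to logarithms, they therefore minimize (2) at every feasible resolution.

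The instance-based construction splits the channels into groups of geometrically decreasing size. At each step, it sketches the spikes of the groups processed so far and adds the sketch to the next group. It then estimates the spikes from that sum and subtracts the estimate. The step is exactly invertible, whatever the estimation error. That error is governed by the energy of the next group, which instance-based standardization makes proportional to the group's size. The energy in the spikes thus decays geometrically, and only the last remainder needs spare entries.

The next theorem shows that simpler designs cannot achieve this.

**Theorem 3.** *Let $h$ be an $r$-scaler on $\mathcal Z_{\rm inst}$.*

- *If $h$ is continuous and **channel-wise**, meaning $h(z)=(h_1(z_1),\dots,h_k(z_k))$, then $\rho(h)\le\sqrt{(k+r)/(k\ell)}$.*
- *If $h$ has a **linear decoder**, meaning $z=Uh(z)+b$ for all $z$, then the resolution $1/\|U\|$ guaranteed by that decoder is at most $C\sqrt{(k+r)/(k\ell)}$.*

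**Main Takeaways.** Table 1 lists the consequences when the output has as many entries as the input. For $k\le\ell$, instance-based standardization gains a factor $\sqrt k$ over global standardization. Nonlinear mixing of channels gains a second factor $\sqrt k$, up to logarithms.

| Standardization | Scalers with $r=0$ and $L\le1$ | Best resolution |
|---|---|---|
| Global | all | $\Theta(1/\sqrt{k\ell})$ |
| Instance-based | channel-wise, or with a linear decoder | $\Theta(1/\sqrt\ell)$ |
| Instance-based | all, when $k\le\ell^{1-\eta}$ | $\Theta_\eta(\sqrt{k/\ell})$ |
| Instance-based | all, when $k\ge\ell$ | between $c/\log^{7/2}\ell$ and $1$ |

*Table 1. For linear decoders the entry is $1/\|U\|$. The second row is attained by $z\mapsto\frac12\mathbf 1+z/(2\sqrt\ell)$.*

The three theorems are proved in Appendices A, B and C.

## 5 Illustration

Consider instance-based Min-Max scaling. Each output channel contains a $0$ and a $1$, so its centered norm is at least $1/\sqrt2$. By (1), $\rho\ge1/\sqrt{8\ell}$. Theorem 3 then shows that no continuous channel-wise scaler of the same output size improves its resolution by more than a constant.

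Its sensitivity is far from optimal. Take a channel with $\ell/2$ zeros and $\ell/2$ ones, and raise one of the ones by $u>0$. The standardized series moves by at most $4u$, while each of the other ones drops by $u/(1+u)$. Hence $L\ge\frac14\sqrt{\ell/2-1}$. This growth is absent from the scaling factor in [1], whose proof keeps the statistics fixed under perturbation.

The regime $k\ge\ell$ occurs in the benchmarks of [1]. PEMS-SF has $k=963$ and $\ell=144$, and FaceDetection has $k=144$ and $\ell=62$ [18].

## 6 Conclusion

We have determined, up to at most logarithmic factors, how much geometry a bounded preprocessing map can preserve. For global standardization and for channel-wise methods, a polynomial loss is unavoidable without extra entries, which gives a precise form to the no-free-lunch conclusion of [1]. For instance-based standardization with many channels, the loss can be made polylogarithmic.

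**Limitations and Future Work.** We do not know whether the factor $\tau^{7/2}$ can be removed, or whether $\rho_{\rm glob}$ can be reached up to a constant with $L/\rho$ bounded. Our results are worst-case statements. The constructions use random matrices, have large constants and mix time steps. We ran no experiments and make no claim about downstream accuracy.

# Appendix

## A Proof of Theorem 1

The Borsuk–Ulam theorem states that a continuous map $S^m\to\mathbb R^m$ takes the same value at some pair of antipodal points.

**Global case.** The set $\mathcal Z_{\rm glob}$ is an $(n-2)$-sphere, so the first $n-2$ outputs agree at some pair $\pm z$. At most $r+2$ outputs differ, each by at most $1$. Thus
$$\rho(h)\le\tfrac12\sqrt{(r+2)/n}\le\sqrt{(r+1)/n}.\tag{3}$$

**Instance-based case.** Identify each space $\mathbf 1^\perp\subset\mathbb R^\ell$ isometrically with $\mathbb R^{\ell-2}\times\mathbb R$. For $u\in(\mathbb R^{\ell-2})^k$ with $\|u\|^2=\ell$, put
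$$\iota(u)=\Bigl(u_a,\sqrt{\ell-\|u_a\|^2}\Bigr)_{a\le k}\in\mathcal Z_{\rm inst}.$$
The first $k(\ell-2)-1$ entries of $h\circ\iota$ agree at some pair $\pm u$. This leaves $2k+r+1$ entries, while $\|\iota(u)-\iota(-u)\|=2\sqrt\ell$. Hence $\rho(h)\le\sqrt{(k+r)/\ell}$.

In both cases, $\rho(h)\le L(h)$ completes the proof. ∎

For the extension stated after the theorem, point masses show that $\|h(z)-h(z')\|\le\sigma$ whenever $\|z-z'\|\le\epsilon$. Take a finite partition of unity $(\psi_i)$ subordinate to $\epsilon$-balls with centers $z^{(i)}\in\mathcal Z$. Then $\sum_i\psi_i\,h(z^{(i)})$ is a continuous scaler within $\sigma$ of $h$, and the theorem applies to it.

## B Proof of Theorem 2

Write $\Delta$ for the difference between the values of a quantity at two inputs. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Let
$$K_N(w,R)=\{b+\xi\in\mathbb R^N:\|b\|_\infty\le w,\ \|\xi\|\le R\},$$
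omitting $N$ when it is clear. Soft thresholding is the map $S_\theta(y)_i=\operatorname{sign}(y_i)\max\{|y_i|-\theta,0\}$, which satisfies $\|y-S_\theta(y)\|_\infty\le\theta$. We use four facts, the first two of which follow coordinate by coordinate.

- **(F1)** If $y\in K(w,R)$, then $S_{w+\theta}(y)$ has norm at most $R$ and is $(R^2/\theta^2)$-sparse.
- **(F2)** $S_\theta(y)-S_\theta(y')=P(y-y')$ for a diagonal matrix $P$ with entries in $[0,1]$ that vanishes outside the supports of $S_\theta(y)$ and $S_\theta(y')$.
- **(F3)** A standard Gaussian $p\times s$ matrix has norm above $\sqrt p+\sqrt s+u$ with probability at most $\exp(-u^2/2)$. For $s\le p$, its least singular value is below $\sqrt p-\sqrt s-u$ with at most the same probability [19].
- **(F4)** An $N$-set has at most $(3+3N/s)^s$ subsets of size at most $s$. This bound increases with $s$.

### B.1 Storing spikes in spare entries

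**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. For integers $N,q\ge1$ and real $D\ge1$, put*
$$\kappa=\min\Bigl\{1,\frac{\log(2D)}{\log(2+N/q)}\Bigr\},\qquad R=\sqrt{c_0\kappa q}.$$
*Then some map $F:K_N(1,R)\to[-C,C]^{N+q}$ satisfies $\|\Delta x\|\le\|\Delta F\|\le CD\|\Delta x\|$.*

*Proof.* If $R<1$, pad $x$ with zeros. Otherwise $q\ge1/c_0$ is large. Replacing $D$ by $\min\{D,1+N/q\}$ does not change $\kappa$, so assume $D\le1+N/q$. Put
$$j=\lfloor q/2\rfloor,\qquad s=2\lfloor R^2\rfloor,\qquad T=\lfloor N/j\rfloor,\qquad\lambda=\log(2D).$$
Then $j\ge q/3$, $\log 2\le\lambda\le D$ and $D\le2(T+1)$.

**Step 1: a sketch.** We find $A\in\mathbb R^{j\times N}$ such that every $s$-sparse $v$ satisfies
$$\|Av\|\le256D\|v\|,\qquad |(Av)_a|\ge\|v\|/\sqrt j\ \text{ for at least }j/2\text{ indices }a.\tag{4}$$
By (F4) and $s\le2c_0\kappa q$, the logarithm of the number of supports is at most
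$$2c_0\kappa q\bigl[\log(3/c_0)+\log(1/\kappa)+\log(2+N/q)\bigr]\le2c_0q\bigl[\log(3/c_0)+1+\lambda\bigr].$$
For small $c_0$ this is at most $\lambda j/100$, and also $s\le j/1000$.

Let $G$ be a standard Gaussian $j\times N$ matrix and let $\beta=1/(64\sqrt D)$. Apply (F3) with $u=2\sqrt{\lambda j}$. Except with probability $\exp(-\lambda j)$, all $s$-sparse $v$ satisfy $\|Gv\|\le4\sqrt{Dj}\,\|v\|$.

On the unit sphere of each support, take a $1/(512D)$-net of size at most $(1536D)^s\le\exp(11\lambda s)$. For a net point $v_0$, the probability that at least $j/4$ entries of $Gv_0$ have modulus below $2\beta$ is at most
$$2^j(2\beta)^{j/4}=(4D)^{-j/8}\le\exp(-\lambda j/8).$$
By a union bound, some $G$ avoids all these failures. Every $s$-sparse unit vector $v$ then has a net point $v_0$ with $\|G(v-v_0)\|\le\beta\sqrt j/2$. At most $j/4$ entries of this difference exceed $\beta$ in modulus, so at least $j/2$ entries of $Gv$ have modulus at least $\beta$. The matrix $A=G/(\beta\sqrt j)$ satisfies (4).

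**Step 2: storing a large number on top of bounded data.** Let $\phi(\omega)=\min\{1,\max\{0,\omega\}\}$. For $\omega\in[0,T+1]$ and $u\in[-2,2]^T$, define
$$\Gamma(\omega,u)=\Bigl(\bigl(u_i+8\phi(\omega-i+1)\bigr)_{i=1}^T,\ \cos\omega,\ \sin\omega\Bigr)\in[-2,10]^{T+2}.$$
We claim that
$$\|\Delta\Gamma\|\le\|\Delta u\|+9|\Delta\omega|,\qquad\min\{1,|\Delta\omega|\}\le2\|\Delta\Gamma\|,\qquad\|\Delta u\|\le17\|\Delta\Gamma\|.\tag{5}$$
The $i$-th ramp varies only on $[i-1,i]$, so the vector of ramps is 1-Lipschitz in $\omega$. This gives the first inequality.

If $|\Delta\omega|\le3$, the last two entries give $\|\Delta\Gamma\|\ge2\sin(|\Delta\omega|/2)\ge|\Delta\omega|/2$. Then $\|\Delta u\|\le\|\Delta\Gamma\|+8|\Delta\omega|\le17\|\Delta\Gamma\|$.

If $|\Delta\omega|>3$, at least one ramp switches completely. Every such entry changes by at least $4\ge|\Delta u_i|$, so $\|\Delta\Gamma\|\ge4$. At most two ramps switch partially, and the other entries with $i\le T$ change by exactly $\Delta u_i$. Hence $\|\Delta u\|^2\le\|\Delta\Gamma\|^2+32\le3\|\Delta\Gamma\|^2$. This proves (5).

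**Step 3: the map.** For $x\in K_N(1,R)$, let $e=S_2(x)$ and $b=x-e\in[-2,2]^N$. By (F1), $\|e\|\le R$ and $e$ is $(s/2)$-sparse. Let $\omega_a$ be the number $(T+1)/2+(Ae)_a$ clipped to $[0,T+1]$.

Choose disjoint sets $I_1,\dots,I_j$ of $T$ coordinates each. Let $F_0(x)$ consist of the vectors $\Gamma(\omega_a,b_{I_a})$ and the unused entries of $b$. It has $N+2j\le N+q$ entries, and we pad it with zeros.

Clipping requires $|(Ae)_a|>D/4$. By (4), this happens for at most $(1024R)^2\le j/16$ indices when $c_0$ is small. For two inputs, $\Delta e$ is $s$-sparse and $\|\Delta e\|\le2R\le\sqrt j$. So (4) leaves at least $3j/8$ indices with $\min\{1,|\Delta\omega_a|\}\ge\|\Delta e\|/\sqrt j$. Combining (5) over the blocks gives
$$\|\Delta e\|\le4\|\Delta F_0\|,\qquad\|\Delta b\|\le17\|\Delta F_0\|,\qquad\|\Delta F_0\|\le\|\Delta b\|+2304D\|\Delta e\|.$$
Since $x=b+e$ and $\|\Delta b\|,\|\Delta e\|\le\|\Delta x\|$, the map $F=21F_0$ works. ∎

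### B.2 Storing spikes in other channels

The next map uses no spare entries. It reduces the energy of the spikes to the order of the size of the last block.

**Lemma 2.** *Let $\alpha\ge2$ and $t\ge1$. Let $n_0\ge0$ and $n_1\ge\dots\ge n_t\ge1$ be integers with sum $N$, such that $n_{i-1}\le\alpha n_i$ for $1\le i\le t$. Let $\mathcal P$ be the set of $x=(x_0,\dots,x_t)$ with $x_i\in\mathbb R^{n_i}$ and $\|x_i\|^2\le n_i$. There is a map*
$$\Psi:\mathcal P\to K_N\bigl(C\alpha^2t^{5/2},\,3\sqrt{n_t}\bigr)\qquad\text{with}\qquad\frac{\|\Delta x\|}{10t}\le\|\Delta\Psi\|\le Ct^{3/2}\|\Delta x\|.$$

*Proof.* For a large absolute constant $C_0$, put
$$\delta=\frac1{10t\sqrt\alpha},\qquad\theta=C_0\alpha^2t^{3/2},\qquad s_i=\Bigl\lfloor\frac{20\alpha n_i}{\theta^2}\Bigr\rfloor,\qquad N_i=n_0+\dots+n_i.$$
Then $s_1\ge\dots\ge s_t$ and $N_i\le2\alpha^tn_i$.

**Step 1: the matrices.** For $1\le i\le t$, we choose $A_i\in\mathbb R^{n_i\times N_{i-1}}$ such that all row sets $I$ and column sets $J$ of size at most $4s_i$ satisfy
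$$\|(A_i)_J^\top(A_i)_J-\mathrm{Id}\|\le\delta,\qquad\|(A_i)_{I,J}\|\le\delta.\tag{6}$$
Here $(A_i)_J$ keeps the columns in $J$, and $(A_i)_{I,J}$ also restricts the rows to $I$. Note that (6) implies $\|(A_i)_J\|\le1.05$.

If $s_i=0$, take $A_i=0$. Otherwise take independent $\mathcal N(0,1/n_i)$ entries, and put $\mu=80/(C_0^2\alpha^3t^3)$, so that $4s_i\le\mu n_i$. By (F4), the logarithm of the number of pairs $(I,J)$ is at most
$$2\mu n_i\log(3+6\alpha^t/\mu)\le C\mu n_i\,t\alpha\log C_0\le\delta^2n_i/1000$$
when $C_0$ is large. We also have $\sqrt\mu\le\delta/6$. By (F3) with $u=\delta\sqrt{n_i}/6$, a given pair violates (6) with probability at most $3\exp(-\delta^2n_i/72)$. Since $s_i\ge1$ forces $\delta^2n_i\ge C_0^2/2000$, the union bound succeeds.

**Step 2: the map.** Starting from $y_0=x_0$, define for $1\le i\le t$
$$e_i=S_{(2i-1)\theta}(y_{i-1}),\qquad p_i=x_i+A_ie_i,\qquad\hat e_i=S_\theta(A_i^\top p_i),\qquad y_i=(y_{i-1}-\hat e_i,\ p_i).$$
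Set $\Psi(x)=y_t$.

**Step 3: the range.** We show by induction that $y_i\in K(2i\theta,3\sqrt{n_i})$ and that $e_i$ and $\hat e_i$ are $s_i$-sparse. The claim for $y_0$ is clear.

By (F1) and the induction hypothesis, $e_i$ is $s_i$-sparse and $\|e_i\|\le3\sqrt{\alpha n_i}$. Therefore
$$\delta\|e_i\|\le0.3\sqrt{n_i},\qquad\|A_ie_i\|\le3.15\sqrt{\alpha n_i},\qquad\|p_i\|\le4\sqrt{\alpha n_i}.$$
Suppose that $s_i+1$ entries of $A_i^\top p_i$ exceed $\theta$ in modulus. Then $A_i\ne0$, so $s_i\ge1$, and (6) gives
$$20\alpha n_i<(s_i+1)\theta^2\le1.1\|p_i\|^2\le17.6\,\alpha n_i.$$
This is impossible, so $\hat e_i$ is $s_i$-sparse.

Let $J$ be the union of the supports of $e_i$ and $\hat e_i$. The difference $\hat e_i-e_i$ vanishes outside $J$, and on $J$ it equals
$$(\hat e_i-A_i^\top p_i)+A_i^\top x_i+(A_i^\top A_i-\mathrm{Id})e_i.$$
By (6), $\hat e_i-e_i\in K(\theta,1.35\sqrt{n_i})$. Since $\|y_{i-1}-e_i\|_\infty\le(2i-1)\theta$, we get $y_{i-1}-\hat e_i\in K(2i\theta,1.35\sqrt{n_i})$.

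At most $s_i$ entries of $A_ie_i$ exceed $\theta$ in modulus. By (6), these entries have total norm at most $\delta\|e_i\|$. Hence $p_i\in K(\theta,1.3\sqrt{n_i})$, which completes the induction.

**Step 4: the lower bound.** Pad each $\hat e_j$ with zeros. Undoing the recursion shows that $y_i$ consists of the first $N_i$ entries of $\Psi+\sum_{j>i}\hat e_j$. In particular, $p_i$ is block $i$ of this sum.

By (F2), $\Delta\hat e_i=P'A_i^\top\Delta p_i$ for a diagonal $P'$ with at most $2s_i$ nonzero entries, all in $[0,1]$. Each $\Delta\hat e_j$ with $j>i$ is $2s_i$-sparse. Writing $\Psi_i$ for block $i$ of $\Psi$, we get from (6)
$$\|\Delta\hat e_i\|\le1.05\|\Delta\Psi_i\|+\delta\sum_{j>i}\|\Delta\hat e_j\|.$$
Summing over $i$ and using $\delta t\le0.1$ gives $\sum_i\|\Delta\hat e_i\|\le2\sqrt t\,\|\Delta\Psi\|$. Thus $\|\Delta y_i\|\le3\sqrt t\,\|\Delta\Psi\|$ for every $i$.

Since $x_0=y_0$ and $x_i=p_i-A_ie_i$, every block satisfies $\|\Delta x_i\|\le7\sqrt t\,\|\Delta\Psi\|$. Therefore $\|\Delta x\|\le7\sqrt{t(t+1)}\,\|\Delta\Psi\|\le10t\|\Delta\Psi\|$.

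**Step 5: the upper bound.** Let $\|v\|_{(i)}$ be the largest Euclidean norm of a set of at most $2s_i$ entries of $v$, and put $b_i=\|\Delta y_{i-1}\|_{(i)}$. By (F2), $\Delta e_i=P\Delta y_{i-1}$ for a diagonal $P$ of the same kind as $P'$. So $\|\Delta e_i\|\le b_i$, and
$$\Delta y_{i-1}-\Delta\hat e_i=(\mathrm{Id}-P'P)\Delta y_{i-1}-P'(A_i^\top A_i-\mathrm{Id})\Delta e_i-P'A_i^\top\Delta x_i.$$
By (6),
$$\|\Delta y_{i-1}-\Delta\hat e_i\|_{(i)}\le(1+\delta)b_i+1.05\|\Delta x_i\|,\qquad\|\Delta p_i\|_{(i)}\le\|\Delta x_i\|+\delta b_i.$$
As $s_{i+1}\le s_i$, it follows that $b_{i+1}\le(1+2\delta)b_i+3\|\Delta x_i\|$.

Together with $b_1\le\|\Delta x_0\|$ and $\delta t\le0.1$, this gives $b_i\le C\sqrt t\,\|\Delta x\|$. The same bound, with a larger constant, follows for $\|\Delta p_i\|$ and $\|\Delta\hat e_i\|$. Adding up the $t$ steps gives $\|\Delta\Psi\|\le Ct^{3/2}\|\Delta x\|$. ∎

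### B.3 Assembling the scalers

We write centered vectors in orthonormal coordinates. Below, $C_1$ is a sufficiently large absolute constant and $c_1$ a sufficiently small one.

**Global case.** Put $N=n-1$, $q=r+1$ and $\rho_*=\rho_{\rm glob}$, and apply Lemma 1 with $D=1/\rho_*$. Since $N/q\le D^2$, we have $\kappa\ge1/2$. Since $\|z\|\le\sqrt q/\rho_*$, the choice $w=C_1/\rho_*$ gives $z/w\in K_N(1,R)$. Then
$$h(z)=\tfrac12\mathbf 1+c_1F(z/w)$$
takes values in $[0,1]^{n+r}$. It has $\rho(h)\ge c_1/w\ge c\rho_*$ and $L(h)\le Cc_1D/w\le1$.

**Instance-based case.** Put
$$N=k(\ell-1),\qquad q=k+r,\qquad\rho_*=\rho_{\rm inst},\qquad m=\lceil k/\ell\rceil,\qquad\alpha=\lceil2\rho_*^{-1/2}\rceil.$$
Let $t$ be the least positive integer with $m\alpha^t\ge k$. Since $k/m\le\min\{k,\ell\}$ and $\log\alpha\ge\frac12\log(2/\rho_*)$, we have $t\le2\tau$.

Split the channels into groups $0,\dots,t$ so that, for $0\le i<t$, the last $i+1$ groups together contain $m\alpha^i$ channels. Group $0$ contains the rest and may be empty. Let $n_i$ be $\ell-1$ times the number of channels in group $i$. These numbers satisfy the hypotheses of Lemma 2, and $z/2\in\mathcal P$.

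We have $\alpha^2\le9/\rho_*$ and $n_t\le k+\ell\le2q/\rho_*^2$. Hence
$$\Psi(z/2)\in K_N\bigl(C\tau^{5/2}/\rho_*,\ C\sqrt q/\rho_*\bigr).$$
Apply Lemma 1 with $D=1/\rho_*$. From $N/q\le\min\{k,\ell\}/\rho_*^2$ we get $\log(2+N/q)\le2\tau\log(2D)$, so $\kappa\ge1/(2\tau)$. For $w=C_1\tau^{5/2}/\rho_*$, the vector $\Psi(z/2)/w$ therefore lies in $K_N(1,R)$. Since $N+q=n+r$, the map
$$h(z)=\tfrac12\mathbf 1+c_1F\bigl(\Psi(z/2)/w\bigr)$$
is an $r$-scaler. It satisfies
$$\rho(h)\ge\frac{c_1}{20tw}\ge c\,\tau^{-7/2}\rho_*,\qquad L(h)\le\frac{Cc_1Dt^{3/2}}{w}\le1.$$

**Low-distortion versions.** In either case, take $D=1$ instead. Then $\kappa\ge c/\log n$, so it suffices to multiply $w$ by $C\sqrt{\log n}$. The ratio $L(h)/\rho(h)$ is now at most $C$ in the global case and $Ct^{5/2}\le C\tau^{5/2}$ in the instance-based case. ∎

## C Proof of Theorem 3

**Channel-wise scalers.** Some channel has at most $\ell+\lfloor r/k\rfloor$ outputs. Fix the other channels and apply (3) to this one, padding its output with zeros if needed. This gives $\rho(h)\le\sqrt{(1+r/k)/\ell}$.

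**Linear decoders.** We use two known results.

- *Beck–Fiala rounding* [20], in its standard matrix form. If every column of a real matrix $W$ has $\ell_1$ norm at most $2$, then for each $x\in[0,1]^M$ there is $\chi\in\{0,1\}^M$ with $\|W(\chi-x)\|_\infty\le2$.
- *Gaussian correlation* [21]. The standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

Put $M=n+r$ and $q=k+r$. Projecting the decoder onto the span of $\mathcal Z_{\rm inst}$ does not increase its norm. We may therefore assume that $U$ maps onto this $(n-k)$-dimensional space, so that $\dim\ker U=q$. Let $\lambda=\|U\|$, and let $U_a$ be the part of $U$ that produces channel $a$.

The convex set $U([-1,1]^M)$ contains $2z=U(h(z)-h(-z))$ for every $z\in\mathcal Z_{\rm inst}$. It thus contains the product of the $k$ balls of radius $2\sqrt\ell$ in $\mathbf 1^\perp$. Consequently, every $v\in\mathbb R^M$ satisfies
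$$\operatorname{dist}_\infty(v,\ker U)\le\frac{\max_a\|U_av\|}{2\sqrt\ell}.\tag{7}$$
The same identity gives $2\sqrt n\le\lambda\sqrt M$, which proves the claim when $M\le4q$. Assume from now on that $M>4q$.

Let $W_{ai}$ be the squared norm of column $i$ of $U_a$, divided by $\lambda^2$. The columns of $W$ sum to at most $1$. Its rows sum to at most $\ell$, because $U_a$ has rank at most $\ell$. Append a row of ones, and round the constant vector with entries $p=(2q+2)/M\le4q/n$. This yields a set $I$ of coordinates with
$$|I|\ge2q,\qquad\sum_{i\in I}W_{ai}\le p\ell+2\le6q/k\quad\text{for every }a.$$

Let $\xi$ be a standard Gaussian vector supported on $I$. By Markov's inequality, each event $\|U_a\xi\|^2\le12\lambda^2q/k$ has probability at least $1/2$. So does each event $|\xi_i|\le1$ with $i\in I$. By Gaussian correlation, they all hold with probability at least $2^{-k-|I|}\ge4^{-|I|}$.

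Put $\zeta=\lambda\sqrt{3q/n}$. It suffices to bound $\zeta$ below by a constant, so assume $\zeta\le1$. Let $E$ be the projection of $\ker U$ onto the coordinates in $I$. When all the events above hold, (7) places $\xi$ within sup-distance $\zeta$ of $E\cap[-2,2]^I$.

Since $\dim E\le q\le|I|/2$, this set has a $\zeta$-net in the sup norm of size at most $(5/\zeta)^{|I|/2}$. A cube of half-side $2\zeta$ in $\mathbb R^I$ has Gaussian measure at most $(2\zeta)^{|I|}$. Hence
$$4^{-|I|}\le(5/\zeta)^{|I|/2}(2\zeta)^{|I|},$$
which gives $\zeta\ge1/320$. Therefore $1/\|U\|\le320\sqrt{3(k+r)/(k\ell)}$. ∎
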